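\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\inte}{int}

\title{On the generic exactness of second-order directional optimality conditions for Lipschitz vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point can satisfy strict second-order conditions along every ray and every parabola without being a local minimizer, even for a $C^1$ function. We prove that, for any locally Lipschitz function, only a null set of linear perturbations produces such a point with finite Demyanov--Pevnyi derivatives. No convexity, regularity or semi-algebraicity is assumed. The proof rests on a structure theorem: finiteness of these derivatives forces the graph of a Lipschitz map to be stratified by countably many $C^{1,1}$ manifolds. We deduce a nonsmooth Morse normal form, and generic no-gap Karush--Kuhn--Tucker conditions for constrained vector optimization without any constraint qualification. Finiteness cannot be dropped, even for $C^{1,\alpha}$ functions.
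\end{abstract}

\section{Introduction and Preliminaries}

Second-order directional derivatives are attractive in nonsmooth optimization because they are computed along one curve at a time. For the same reason they give necessary optimality conditions at once, and do not give sufficient ones in general. This paper asks how often sufficiency fails.

Let $X\subset\R^n$ be open and let $F\colon X\to\R^q$ be locally Lipschitz. Suppose that the one-sided directional derivative $F'(x;d)$ exists for every $d$, and put
\[
\Delta_tF(x;d,w):=\frac{2}{t^2}\Big[F\big(x+td+\tfrac12t^2w\big)-F(x)-tF'(x;d)\Big].
\]
The limit $F''(x;d,w)$ of this quotient as $t\downarrow0$ is the \emph{parabolic derivative} of Ben-Tal and Zowe \cite{BZ82,BZ85}, and $F''(x;d):=F''(x;d,0)$ is the \emph{Demyanov--Pevnyi derivative} \cite{DP}. For a scalar function $\phi$, the lower limit is denoted by $\phi''_-(x;d,w)$. Among the points of directional differentiability we single out two sets:
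\begin{align*}
D(F)&:=\{x: \text{for each } d,\ \Delta_tF(x;d,0)\text{ stays bounded as }t\downarrow0\},\\
D^*(F)&:=\{x: F''(x;d,w)\text{ exists and is finite for all }d,w\}\subset D(F).
\end{align*}
No uniformity in $x$ or $d$ is required. The locally Lipschitz maps with $D^*(F)=X$ form a class that is closed under composition \cite{BS}. It contains $C^2$ maps, $\max$, $\min$, the Euclidean norm and the eigenvalues of symmetric matrices \cite{Torki}. If $F$ is $C^1$, then
\begin{equation}\label{eq:C1}
\Delta_tF(x;d,w)=\Delta_tF(x;d,0)+\nabla F(x)w+o(1),
\end{equation}
so $D^*(F)$ is just the set where all Demyanov--Pevnyi derivatives exist and are finite.

For $C^{1,1}$ functions, the conditions $\nabla\phi(x)=0$ and $\phi''(x;d)>0$ for $d\ne0$ imply strict local minimality \cite{BZ85}. Ginchev and Ivanov \cite[Example 4]{GI} showed that such conditions are insufficient for $C^1$ data. In vector optimization, Jim\'enez and Novo \cite{JN} obtained sufficiency by using Hadamard derivatives. Tuyen, Yao, Wen and Xiao \cite[Theorem 2.1]{TYWX}, whose paper is our starting point, kept $C^1$ data and Demyanov--Pevnyi derivatives. They supplemented the multiplier condition, called (I) there, by a first-order condition (II), which cannot be omitted in general. Condition (II) is restrictive: it fails at every stationary point of an unconstrained scalar problem with $n\ge2$. For nonsmooth problems, the additional hypothesis is usually second-order regularity \cite{BCS,BS,LXZ} or parabolic regularity \cite{RW,MMS}.

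Another line of work studies almost every problem in a family. Spingarn and Rockafellar \cite{SR} proved that the strong form of the optimality conditions is generically necessary when the data are smooth enough for Sard's theorem. Generic strict complementarity for convex and lower-$C^2$ functions is proved in \cite{DL}. For semi-algebraic and tame problems, Drusvyatskiy, Ioffe and Lewis \cite{DIL}, extending \cite{BDL}, obtained generic active manifolds and no-gap conditions of parabolic type. These nonsmooth results use the fact that the subdifferential has an $n$-dimensional graph, which comes from monotonicity or from semi-algebraic geometry.

We show that the derivatives appearing in the optimality conditions already supply the structure that is needed.
\begin{itemize}
\item Over $D(F)$, the graph of any locally Lipschitz map is covered by countably many $C^{1,1}$ manifolds whose tangent spaces are prescribed by $F'$ (Theorem \ref{thm:strat}).
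\item For any locally Lipschitz $\phi$ and almost every $v$, each point of $D(\phi)$ satisfying the parabolic \emph{necessary} conditions for $\phi-\ip v\cdot$ is a strict local minimizer of order $2$ (Theorem \ref{thm:main}). Each stationary point in $D^*(\phi)$ has a Morse normal form (Theorem \ref{thm:morse}).
\item For almost every perturbation of a constrained Lipschitz vector problem, and outside a negligible set of objective values, one multiplier gives necessary and sufficient conditions at all points where the parabolic derivatives exist and are finite (Theorem \ref{thm:vp}). In this sense condition (II) of \cite{TYWX} is generically superfluous for Karush--Kuhn--Tucker points.
\end{itemize}

Section \ref{sec:strat} contains the structure theory. Section \ref{sec:scalar} treats unconstrained problems and shows that infinite derivatives cannot be allowed. Section \ref{sec:vp} treats vector problems with constraints. We first fix notation and recall three known results.

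The closed unit ball of $\R^k$ is $\B_k$, Lebesgue measure is $|\cdot|$, and $\one:=(1,\dots,1)$. We write $z^+$ and $z^-$ for the componentwise positive and negative parts of $z$. The space $\R^0$ is a point of measure one. A point $x$ is \emph{stationary} for $\phi$ if $\phi'(x;d)\ge0$ for all $d$. All our assertions are local, and $X$ is a countable union of balls from which the data extend to Lipschitz maps on $\R^n$. In the proofs we therefore assume that $X=\R^n$ and that the data are globally Lipschitz.

\begin{lemma}[Whitney extension; see {\cite[Chapter VI, Theorem 4]{Stein}}]\label{lem:whitney}
Let $A\subset\R^k$ be bounded, and let $r\colon A\to\R^N$ and $T\colon A\to\R^{N\times k}$ satisfy
\[
\|r(s')-r(s)-T(s)(s'-s)\|\le C\|s'-s\|^2,\qquad \|T(s')-T(s)\|\le C\|s'-s\|
\]
for all $s,s'\in A$. Then $r$ has a $C^{1,1}$ extension to $\R^k$ whose derivative on $A$ is $T$.
\end{lemma}

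\begin{lemma}[Rademacher's theorem and the area formula; see \cite{EG}]\label{lem:sard}
Let $\Psi\colon\R^N\to\R^N$ be locally Lipschitz and let $\mathcal N\subset\R^N$ be null. For almost every $v$, the set $\Psi^{-1}(v)$ misses $\mathcal N$, and $\Psi$ has an invertible derivative at each of its points.
\end{lemma}

\begin{lemma}[see \cite{CC}]\label{lem:mono}
A real function on an open box in $\R^N$ that is nonincreasing in each variable is Fr\'echet differentiable almost everywhere.
\end{lemma}

\section{Stratification by second-order directional derivatives}\label{sec:strat}

Throughout this section $F\colon X\to\R^q$ is locally Lipschitz. For a Lipschitz, positively homogeneous map $h\colon\R^n\to\R^q$, put
\[
\lin h:=\{(e,c)\in\R^n\times\R^q: h(z+te)=h(z)+tc\ \text{ for all }z\in\R^n,\ t\in\R\}.
\]
This is a linear subspace contained in the graph of $h$. For $x\in D(F)$, let $L(x):=\lin F'(x;\cdot)$.

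\begin{definition}
A \emph{chart} consists of a splitting $\R^n=\R^k\times\R^l$, after a permutation of the coordinates, and $C^{1,1}$ maps $\gamma\colon\R^k\to\R^l$ and $\beta\colon\R^k\to\R^q$. It is \emph{adapted} to $F$ at $x\in D(F)$ if, for some $s\in\R^k$,
\[
x=(s,\gamma(s)),\qquad F(x)=\beta(s),\qquad L(x)=\{(d_\sigma,\nabla\beta(s)\sigma):\sigma\in\R^k\},
\]
where $d_\sigma:=(\sigma,\nabla\gamma(s)\sigma)$.
\end{definition}

\begin{theorem}\label{thm:strat}
There is a countable family of charts such that, at every point of $D(F)$, one of them is adapted to $F$.
\end{theorem}

The theorem has no exceptional set. This matters, because a null set of points may carry the stationary points of a set of linear perturbations of positive measure. The proof uses the following quantitative description of $\lin h$.

\begin{lemma}\label{lem:rigid}
Let $h\colon\R^n\to\R^q$ be Lipschitz and positively homogeneous. For all sufficiently small $\kappa>0$ and all $(e,c)$ with $\|(e,c)\|\le\kappa$,
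\[
\big|\{z\in\B_n:\|h(z+e)-h(z)-c\|\ge\kappa\dist((e,c),\lin h)\}\big|\ge\kappa .
\]
\end{lemma}

\begin{proof}
The set does not change when $(e,c)$ is replaced by its projection onto $(\lin h)^\perp$, and it equals $\B_n$ when this projection is zero. So if the lemma fails, there are positive numbers $\delta_i\to0$ and unit vectors $(e_i,c_i)\to(e,c)$ in $(\lin h)^\perp$ such that
\[
\frac{h(z+\delta_ie_i)-h(z)}{\delta_i}-c_i\to0\quad\text{in measure on }\B_n.
\]
By Rademacher's theorem, the left-hand side tends to $\nabla h(z)e-c$ almost everywhere. Hence $\nabla h(z)e=c$ almost everywhere in $\B_n$, and by homogeneity almost everywhere in $\R^n$. Integrating along almost every line parallel to $e$ and using continuity, we obtain $(e,c)\in\lin h$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strat}]
\textbf{Step 1. A countable decomposition.} For $x\in D(F)$ and $N\in\mathbb N$, put $\hat x:=(x,F(x))$, $h_x:=F'(x;\cdot)$ and
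\[
G_x^N:=\{z\in2\B_n:\|F(x+tz)-F(x)-th_x(z)\|\le Nt^2\ \text{ for all }t\in(0,1]\}.
\]
These closed sets increase to $2\B_n$ as $N\to\infty$. Choose a rational $\kappa\in(0,\frac12)$ for which Lemma \ref{lem:rigid} holds with $h=h_x$, and then $N$ such that
\begin{equation}\label{eq:good}
|2\B_n\setminus G_x^N|<\kappa/4.
\end{equation}
Thus $D(F)$ is a countable union of sets $E$ on which $\kappa$ and $N$ are constant and $\|\hat x'-\hat x\|\le\kappa/2$. Fix such an $E$ and write $G_x$ for $G_x^N$.

\textbf{Step 2. Comparison of two points.} We claim that there is $C$ such that, for all $x,x'\in E$ and $\ell\in L(x')$,
\begin{equation}\label{eq:two}
\dist(\hat x'-\hat x,L(x))\le C\|x'-x\|^2,\qquad \dist(\ell,L(x))\le C\|x'-x\|\,\|\ell\|.
\end{equation}
Let $x\neq x'$, $t:=\|\hat x'-\hat x\|/\kappa\le\frac12$ and $(e_0,c_0):=(\hat x'-\hat x)/t$, so that $\|(e_0,c_0)\|=\kappa$. For $\theta\in\{\frac12,1\}$ we have
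\[
x+(t/\theta)z=x'+(t/\theta)(z-\theta e_0).
\]
Expanding the value of $F$ at this point from $x$ and from $x'$ gives
\begin{equation}\label{eq:overlap}
\|h_x(z)-h_{x'}(z-\theta e_0)-\theta c_0\|\le4Nt\qquad\text{if }z\in G_x,\ z-\theta e_0\in G_{x'}.
\end{equation}
Apply \eqref{eq:overlap} at $z+e_0/2$ with $\theta=1$, and at $z$ with $\theta=\frac12$. The terms containing $h_{x'}$ cancel, and
\begin{equation}\label{eq:inv1}
\|h_x(z+e_0/2)-h_x(z)-c_0/2\|\le8Nt.
\end{equation}
Next let $(e,c)\in L(x')$ have norm $\kappa$, and apply \eqref{eq:overlap} at $z+e$ and at $z$, both with $\theta=1$. Since $h_{x'}(z-e_0+e)=h_{x'}(z-e_0)+c$, we get
\begin{equation}\label{eq:inv2}
\|h_x(z+e)-h_x(z)-c\|\le8Nt.
\end{equation}
Each of \eqref{eq:inv1} and \eqref{eq:inv2} requires at most four translates of $z$, by fixed vectors of norm at most one, to lie in $G_x$ or $G_{x'}$. By \eqref{eq:good}, each holds for all $z\in\B_n$ outside a set of measure less than $\kappa$. Lemma \ref{lem:rigid} now shows that both $(e_0,c_0)/2$ and $(e,c)$ are within $8Nt/\kappa$ of $L(x)$. Since $t$ is at most a constant multiple of $\|x'-x\|$, this proves \eqref{eq:two}.

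\textbf{Step 3. Extension.} The space $L(x)$ projects injectively into $\R^n$. After another countable subdivision of $E$, there are therefore a coordinate splitting $\R^n=\R^k\times\R^l$ and a number $R$ such that each $L(x)$, $x\in E$, is the graph of a linear map $T_x\colon\R^k\to\R^{l+q}$ with $\|T_x\|\le R$. Write $\hat x=(s,r)$ and $\hat x'=(s',r')$, with $s,s'\in\R^k$. By \eqref{eq:two}, there is $C'>0$ such that
\[
\|r'-r-T_x(s'-s)\|\le C'\|x'-x\|^2,\qquad\|T_{x'}-T_x\|\le C'\|x'-x\|.
\]
Subdivide once more so that $E$ has diameter at most $1/(2C')$. The first inequality then gives $\|x'-x\|\le2(1+R)\|s'-s\|$. Hence $r$ and $T_x$ are functions of $s$ satisfying the hypotheses of Lemma \ref{lem:whitney}. The extension $(\gamma,\beta)$ of $r$ is a chart adapted at every point of $E$.
\end{proof}

We turn to the behavior of $F$ near the manifolds. Given a chart, put
\[
\Gamma(s,y):=(s,\gamma(s)+y),\qquad\psi(s,y):=F(\Gamma(s,y))-\beta(s).
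\]
The map $\Gamma$ is a $C^1$ diffeomorphism of $\R^n$, and $\psi$ is locally Lipschitz.

\begin{theorem}\label{thm:exp}
For each chart there is a null set $Z\subset\R^k$ with the following property. If the chart is adapted to $F$ at $x=\Gamma(s,0)\in D^*(F)$ and $s\notin Z$, then $\nabla\gamma$ and $\nabla\beta$ are differentiable at $s$, and
\begin{equation}\label{eq:exp}
F(\Gamma(s+\sigma,y))=\beta(s+\sigma)+F'(x;(0,y))+o(\|\sigma\|^2+\|y\|)\qquad\text{as }(\sigma,y)\to0.
\end{equation}
\end{theorem}

The next lemma carries estimates from single parabolas to a full neighborhood. We write
\[
\psi_{s,t}(\sigma,y):=t^{-2}\psi(s+t\sigma,t^2y).
\]

\begin{lemma}\label{lem:transfer}
For every locally Lipschitz $\psi\colon\R^k\times\R^l\to\R$ there is a null set $Z(\psi)\subset\R^k$ with the following property. Let $s\notin Z(\psi)$, let $U\subset\R^k$ be nonempty and open, and let $h\in C(\B_l)$ satisfy
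\[
\liminf_{t\downarrow0}\psi_{s,t}(\sigma,y)\ge h(y)\qquad\text{for all }\sigma\in U,\ y\in\B_l.
\]
Then, for every $\varepsilon>0$ and all sufficiently small $t>0$,
\[
\psi_{s,t}(\sigma,y)\ge h(y)-\varepsilon\qquad\text{for all }\sigma\in\B_k,\ y\in\B_l.
\]
\end{lemma}

\begin{proof}
Let $h_0$ range over a countable dense subset of $C(\B_l)$, $V$ over the balls in $\R^k$ with rational center and radius, and $i$ over $\mathbb N$. The sets
\[
A(h_0,V,i):=\{s:\psi_{s,t}(\sigma,y)\ge h_0(y)\ \text{ for all }\sigma\in V,\ y\in\B_l,\ 0<t\le1/i\}
\]
are closed. Let $Z(\psi)$ consist of the points that belong to one of these sets without being a density point of it. This set is null by Lebesgue's density theorem.

Given $s,U,h,\varepsilon$, choose $h_0$ with $h-\varepsilon<h_0<h$. For fixed $\sigma\in U$, the functions $\psi_{s,t}(\sigma,\cdot)$, $0<t\le1$, have a common Lipschitz constant on the compact set $\B_l$. Hence there is $i$ such that $\psi_{s,t}(\sigma,\cdot)\ge h_0$ on $\B_l$ for all $t\le1/i$. For fixed $i$ this is a closed condition on $\sigma$. By Baire's theorem, $s$ belongs to $A:=A(h_0,V,i)$ for some $V$ and $i$, and so it is a density point of $A$.

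Consequently, for all small $t$ and all $\sigma\in\B_k$, the ball $s+t\sigma-tV$ meets $A$. That is, $s+t\sigma=s'+t\sigma'$ with $s'\in A$ and $\sigma'\in V$. Then $\psi_{s,t}(\sigma,y)=\psi_{s',t}(\sigma',y)\ge h_0(y)$ for all $y\in\B_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $Z$ be the union of the sets $Z(\pm\psi_j)$, where $\psi_j$ runs over the components of $\psi$, and of the set where $\nabla\gamma$ or $\nabla\beta$ is not differentiable. For $s\notin Z$ and fixed $(\sigma,y)$,
\begin{equation}\label{eq:par}
\Gamma(s+t\sigma,t^2y)=x+td_\sigma+\tfrac12t^2w+o(t^2),\qquad w:=\big(0,\nabla^2\gamma(s)(\sigma,\sigma)+2y\big).
\end{equation}
The map $F$ is Lipschitz, $F(x)=\beta(s)$ and $F'(x;d_\sigma)=\nabla\beta(s)\sigma$. Therefore
\[
\psi_{s,t}(\sigma,y)\to\omega(\sigma,y):=\tfrac12F''(x;d_\sigma,w)-\tfrac12\nabla^2\beta(s)(\sigma,\sigma)\qquad\text{as }t\downarrow0.
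\]
For each $\sigma$ the convergence is uniform in $y\in\B_l$, because of the common Lipschitz constant. Thus $\sigma\mapsto\omega(\sigma,\cdot)\in C(\B_l;\R^q)$ is a pointwise limit of continuous maps, and it has a point of continuity $\sigma_0$. Put $h:=\omega(\sigma_0,\cdot)$.

Given $\varepsilon>0$, apply Lemma \ref{lem:transfer} to $\pm\psi_j$ and $\pm h_j-\varepsilon$, with $U$ a small neighborhood of $\sigma_0$. It follows that $\psi_{s,t}(\sigma,y)\to h(y)$ uniformly on $\B_k\times\B_l$. Taking $\sigma=0$ identifies $h(y)=F'(x;(0,y))$. Finally, with $t^2=\|\sigma\|^2+\|y\|$,
\[
\psi(s+\sigma,y)=t^2\psi_{s,t}(\sigma/t,y/t^2)=F'(x;(0,y))+o(t^2).\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{thm:strat} will play the part that Whitney stratifications play in \cite{BDLS,DIL}. Second-order rectifiability, up to null sets, is known for the singular sets of convex functions \cite{Alberti} and for the strata of a closed set defined by touching balls \cite{MS}. Here no touching ball or paraboloid is given. The first-order structure of directionally differentiable functions is studied in \cite{Luiro,Zajicek}. The use of category and density in Lemma \ref{lem:transfer} adapts a familiar argument from theorems of Stepanov type; compare \cite{Zajicek} and \cite[Chapter VIII]{Stein}.
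\end{remark}

\begin{example}\label{ex:volterra}
Let $K\subset\R$ be compact, nowhere dense and of positive measure. Put $\rho:=\dist(\cdot,K)$, and define $\phi:=\rho^3\sin(\rho^{-2})$ off $K$ and $\phi:=0$ on $K$. This function is locally Lipschitz, piecewise smooth off $K$, and satisfies $|\phi(x')|\le|x'-x|^3$ for $x\in K$. So $D^*(\phi)=\R$. Its limiting subdifferential is $[-2,2]$ at each point of $K$, and thus has a graph of positive area. Hence our hypotheses do not imply the smallness of the limiting subdifferential graph on which \cite{DIL} is based.
\end{example}

\section{No-gap conditions for almost every linear perturbation}\label{sec:scalar}

We now apply the stratification to a scalar function $\phi$ and its perturbations $\phi_v:=\phi-\ip v\cdot$.

\begin{theorem}\label{thm:main}
Let $\phi\colon X\to\R$ be locally Lipschitz. For almost every $v\in\R^n$, the following statements are equivalent at every $x\in D(\phi)$.
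\begin{enumerate}[\rm(i)]
\item $x$ is stationary for $\phi_v$, and $(\phi_v)''_-(x;d,w)\ge0$ for all $w$ and all $d$ with $\phi_v'(x;d)=0$.
\item $x$ is stationary for $\phi_v$, and $\inf_w(\phi_v)''_-(x;d,w)>0$ for all $d\ne0$ with $\phi_v'(x;d)=0$.
\item For each pair $(d,w)$, one has $\phi_v(x+td+\frac12t^2w)\ge\phi_v(x)$ for all small $t>0$.
\item $x$ is a local minimizer of $\phi_v$.
\item There is $\alpha>0$ such that $\phi_v(x')\ge\phi_v(x)+\alpha\|x'-x\|^2$ for all $x'$ near $x$.
\end{enumerate}
\end{theorem}

Where the parabolic derivatives exist, we can describe all stationary points, including saddle points.

\begin{theorem}\label{thm:morse}
Let $\phi\colon X\to\R$ be locally Lipschitz. For almost every $v$, the function $\phi_v$ has at most countably many stationary points in $D(\phi)$. At each stationary point $x\in D^*(\phi)$ there are an adapted chart with $x=\Gamma(s,0)$, a nonsingular symmetric $k\times k$ matrix $Q$ and a number $c>0$ such that
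\begin{equation}\label{eq:morse}
\begin{gathered}
\phi_v(\Gamma(s+\sigma,y))=\phi_v(x)+\tfrac12\ip{Q\sigma}{\sigma}+\phi_v'(x;(0,y))+o(\|\sigma\|^2+\|y\|),\\
\phi_v'(x;(0,y))\ge c\|y\|.
\end{gathered}
\end{equation}
The directions $d$ with $\phi_v'(x;d)=0$ are exactly the vectors $d_\sigma$, and
\begin{equation}\label{eq:preg}
\liminf_{t\downarrow0,\ d\to d_\sigma}\frac{\phi_v(x+td)-\phi_v(x)}{t^2/2}=\min_w\phi_v''(x;d_\sigma,w)=\ip{Q\sigma}{\sigma}.
\end{equation}
\end{theorem}

One more lemma is needed. We state it for a chart of a map $F\colon X\to\R^q$, since it is used again in Section \ref{sec:vp}. For $s\in\R^k$ and $\nu\in\R^q$, let
\[
P(s,\nu):=\Big\{\eta\in\R^l:\liminf_{0\ne(\sigma,y)\to0}\frac{\ip{\nu}{\psi(s+\sigma,y)}-\ip\eta y}{\|\sigma\|^2+\|y\|}\ge0\Big\}.
\]

\begin{lemma}\label{lem:boundary}
The set $W:=\{(s,\nu,\eta):\eta\in P(s,\nu)\setminus\inte P(s,\nu)\}$ is Borel, and its section over each $(s,\nu)$ is null in $\R^l$. If $\eta\in\inte P(s,\nu)$, then for some $c>0$,
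\begin{equation}\label{eq:sharp}
\ip{\nu}{\psi(s+\sigma,y)}-\ip\eta y\ge c\|y\|-o(\|\sigma\|^2+\|y\|).
\end{equation}
\end{lemma}

\begin{proof}
By continuity, the lower limit can be taken over rational $(\sigma,y)$, so the graph of $P$ is Borel. Each $P(s,\nu)$ is convex, so its boundary is null. A point $\eta$ is interior exactly when, for some rational $\delta>0$, all the points $\eta\pm\delta e_j$ lie in $P(s,\nu)$, where $e_1,\dots,e_l$ is the standard basis. This shows that $W$ is Borel. The $2l$ inequalities corresponding to these points give \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:morse}]
By Theorem \ref{thm:strat}, it suffices to fix one chart and to consider the points at which it is adapted to $\phi$.

\textbf{Step 1. Choice of $v$.} For $v=(\xi,\eta)\in\R^k\times\R^l$ we have
\begin{equation}\label{eq:split}
\phi_v(\Gamma(s,y))=b(s)+\psi(s,y)-\ip\eta y,\qquad b(s):=\beta(s)-\ip\xi s-\ip\eta{\gamma(s)}.
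\end{equation}
Suppose that the chart is adapted at a stationary point $x=\Gamma(s,0)$ of $\phi_v$. Then $\ip{\nabla b(s)}\sigma=\phi_v'(x;d_\sigma)\ge0$ for all $\sigma$. Hence $\nabla b(s)=0$, that is,
\[
v=\Psi(s,\eta):=\big(\nabla\beta(s)-\nabla\gamma(s)^T\eta,\ \eta\big).
\]
The map $\Psi\colon\R^n\to\R^n$ is locally Lipschitz. Put $A_0:=\{s:\psi(s,0)=0\}$, and let $Z$ be the set constructed in the proof of Theorem \ref{thm:exp}. Let $\mathcal N$ consist of the pairs $(s,\eta)$ such that $s\in Z$, or $s$ is a point of $A_0$ but not a density point of it, or $(s,1,\eta)\in W$. By Fubini's theorem, $\mathcal N$ is null.

Fix $v$ as in Lemma \ref{lem:sard}. All points of $\Psi^{-1}(v)$ are isolated, which proves the countability assertion. At each stationary point as above, $(s,\eta)\notin\mathcal N$. Moreover $Q:=\nabla^2b(s)$ is nonsingular, because $\det Q=\det\nabla\Psi(s,\eta)$.

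\textbf{Step 2. Proof of Theorem \ref{thm:main}.} The implications (v)$\Rightarrow$(iv)$\Rightarrow$(iii)$\Rightarrow$(i) and (v)$\Rightarrow$(ii)$\Rightarrow$(i) follow from the definitions; note that $\phi_v''(x;0,w)=\phi_v'(x;w)$.

Assume (i). Apply it to the parabola in \eqref{eq:par}. By \eqref{eq:split},
\begin{equation}\label{eq:test}
\liminf_{t\downarrow0}\psi_{s,t}(\sigma,y)\ge\ip\eta y-\tfrac12\ip{Q\sigma}\sigma\qquad\text{for all }\sigma,y.
\end{equation}
Since $s$ is a density point of $A_0$, the indicator functions of $(A_0-s)/t$ converge to $1$ in measure on $\B_k$. They converge almost everywhere along some sequence $t\downarrow0$. Thus the left-hand side of \eqref{eq:test}, with $y=0$, is nonpositive for almost every $\sigma\in\B_k$. So $Q$ is positive semidefinite. Being nonsingular, it is positive definite.

For $\varepsilon>0$, apply Lemma \ref{lem:transfer} with $U=\{\sigma:\frac12\ip{Q\sigma}\sigma<\varepsilon\}$ and $h(y)=\ip\eta y-\varepsilon$. For small $t$ we obtain $\psi_{s,t}(\sigma,y)\ge\ip\eta y-2\varepsilon$ on $\B_k\times\B_l$. Rescaling as at the end of the proof of Theorem \ref{thm:exp}, and letting $\varepsilon\downarrow0$, gives $\eta\in P(s,1)$. Since $(s,1,\eta)\notin W$, inequality \eqref{eq:sharp} holds. With \eqref{eq:split} it yields
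\[
\phi_v(\Gamma(s+\sigma,y))-\phi_v(x)\ge\tfrac12\ip{Q\sigma}\sigma+c\|y\|-o(\|\sigma\|^2+\|y\|)\ge c'(\|\sigma\|^2+\|y\|)
\]
for some $c'>0$ and all small $(\sigma,y)$. This implies (v).

\textbf{Step 3. Proof of Theorem \ref{thm:morse}.} Let $x\in D^*(\phi)$ be stationary. The first line of \eqref{eq:morse} follows from \eqref{eq:exp} and \eqref{eq:split}. By \eqref{eq:exp} and stationarity, $\eta\in P(s,1)$. So \eqref{eq:sharp} holds, and with $\sigma=0$ it gives the second line.

By the definition of $L(x)$, we have $\phi_v'(x;d_\sigma+(0,y))=\phi_v'(x;(0,y))$, which vanishes only for $y=0$. Finally, \eqref{eq:morse} shows that the lower limit in \eqref{eq:preg} is at least $\ip{Q\sigma}\sigma$. This value is attained along the parabola \eqref{eq:par} with $y=0$.
\end{proof}

\begin{remark}
The main content of Theorem \ref{thm:main} is that (i) implies (iv). The generic implication (iv)$\Rightarrow$(v) can also be obtained from Alexandrov's theorem, as in the convex case \cite{BDL}. For a $C^1$ function, \eqref{eq:C1} shows that rays suffice: for almost every $v$, a point of $D(\phi)$ that locally minimizes $\phi_v$ on each line through it is a strict local minimizer of order $2$.

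Formula \eqref{eq:preg} says that $\phi$ is parabolically regular at $x$ for $v$ \cite[Definition 13.65]{RW}. So this hypothesis is generically automatic on $D^*(\phi)$. Expansion \eqref{eq:morse} is a pointwise version of the structure studied in $\mathcal{VU}$-theory \cite{LOS} and partial smoothness \cite{Lewis}. Unlike \cite{DIL}, we do not assert finiteness of the set of stationary points or identifiability of the manifold, and we do not treat limiting critical points; compare Example \ref{ex:volterra}.
\end{remark}

One may wish to admit the value $+\infty$ for second-order derivatives, since it seems only to favor minimality. Theorem \ref{thm:main} can then fail for almost every $v$.

\begin{example}\label{ex:sharp}
\emph{For each $\alpha\in(0,1)$ there is $\phi\in C^{1,\alpha}_{\rm loc}(\R^2)$ such that, for almost every $v$, the function $\phi_v$ has a stationary point $x$ that is not a local minimizer, although $\phi_v''(x;d)\in(0,+\infty]$ for all $d\ne0$.}

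Put $r:=2^{-1/\alpha}<\frac12$ and $\delta_i:=r^{i(1+\alpha)/2}\ge r^i$. Let $K$ be the union of the integer translates of the symmetric Cantor set in $[0,1]$ whose intervals of generation $i$ have length $r^i$. Let $\chi$ be the Cantor function, extended by $\chi(s+1)=\chi(s)+1$. It is locally $\alpha$-H\"older. On an interval of generation $i$, it increases from one multiple of $2^{-i}=r^{i\alpha}$ to the next.

Let $M_i$ consist of the points $(s,j\delta_i)$, where $s$ is the midpoint of an interval of generation $i$ and $j\in\mathbb Z$. Take a smooth $\zeta\colon\R^2\to[0,1]$ with $\zeta(0)=1$, supported in $\frac{1-2r}4\B_2$, and set
\[
\phi(x):=\int_0^{x_1}\chi(s)\,ds+x_2^2-3\sum_{i\ge1}\sum_{z\in M_i}\delta_i^2\,\zeta\big(r^{-i}(x-z)\big).
\]
The bumps have pairwise disjoint supports that miss $K\times\R$. Their gradients are $O(r^{i\alpha})$ and have the same $\alpha$-H\"older seminorm. Hence $\phi\in C^{1,\alpha}_{\rm loc}$.

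By the Borel--Cantelli lemma, almost every $v$ satisfies
\[
\dist(v_1,2^{-i}\mathbb Z)\ge i^{-2}2^{-i},\qquad\dist(v_2/2,\delta_i\mathbb Z)\ge i^{-2}\delta_i\qquad\text{for all large }i.
\]
Choose $x_1\in K$ with $\chi(x_1)=v_1$, and let $x_2:=v_2/2$. Then $\nabla\phi_v(x)=0$. Fix $\alpha'\in(\alpha,1)$. If $2r^i\le|\sigma|<2r^{i-1}$ and $i$ is large, then
\[
\int_{x_1}^{x_1+\sigma}(\chi(s)-v_1)\,ds\ge i^{-2}2^{-i}r^i\ge|\sigma|^{1+\alpha'}.
\]
Let $\|d\|=1$. If $x+td$ lies in the support of a bump of generation $i$, then $i\to\infty$ as $t\downarrow0$, and $t\ge i^{-2}\delta_i-r^i\ge\frac12i^{-2}\delta_i$. So the bump contributes $O(\delta_i^2)=o(t^{1+\alpha'})$. Therefore $\phi_v''(x;d)=+\infty$ if $d_1\ne0$. The vertical line through $x$ meets no bump, so $\phi_v''(x;d)=2$ if $d_1=0$. By \eqref{eq:C1}, statement (ii) of Theorem \ref{thm:main} holds at $x$.

For each $i$, take $z\in M_i$ with $z_1$ in the same interval of generation $i$ as $x_1$, and with $|z_2-x_2|\le\delta_i$. Then
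\[
\phi_v(z)-\phi_v(x)\le2^{-i}r^i+\delta_i^2-3\delta_i^2=-\delta_i^2<0.
\]
These points tend to $x$, so $x$ is not a local minimizer.
\end{example}

\section{No-gap conditions for a strict local efficient solution of order 2}\label{sec:vp}

Let $F=(f,g)\colon X\to\R^p\times\R^m$ be locally Lipschitz. For $u\in\R^m$ and $v\in\R^n$ we consider
\begin{equation}\label{VP}\tag{$\mathrm{VP}_{u,v}$}
\operatorname{min}_{\R^p_+}\ f^v(x):=f(x)-\ip vx\one\qquad\text{s.t.}\quad x\in X,\ \ g_i(x)\le u_i,\ \ i=1,\dots,m.
\end{equation}
A feasible point $\bar x$ is a \emph{local weak efficient solution} if $\max_j(f_j^v(x)-f_j^v(\bar x))\ge0$ for all feasible $x$ near $\bar x$. It is a \emph{strict local efficient solution of order $2$} if the right-hand side can be replaced by $\alpha\|x-\bar x\|^2$ with $\alpha>0$. This is equivalent to the definition in \cite{Jim,TYWX}. Put $I(\bar x):=\{i:g_i(\bar x)=u_i\}$ and, for $\bar x\in D(F)$, define the critical cone
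\[
\mathcal C(\bar x):=\{d:(f_j^v)'(\bar x;d)\le0\text{ for all }j,\ \ g_i'(\bar x;d)\le0\text{ for }i\in I(\bar x)\}.
\]

\begin{definition}
A \emph{multiplier} at a feasible point $\bar x\in D(F)$ is a pair $(\mu,\lambda)\in\R^p_+\times\R^m_+$ such that $\sum_j\mu_j=1$, $\lambda_i=0$ for $i\notin I(\bar x)$, and $\bar x$ is stationary for $\Lag:=\ip\mu{f^v}+\ip\lambda g$.
\end{definition}

\begin{theorem}\label{thm:vp}
For almost every $(u,v)$ there is a null set $N\subset\R^p$, which is a union of lines parallel to $\one$, such that the following statements are equivalent for every feasible point $\bar x\in D^*(F)$ of \eqref{VP} with $f^v(\bar x)\notin N$.
\begin{enumerate}[\rm(a)]
\item $\bar x$ is a local weak efficient solution.
\item There is a multiplier with $\Lag''(\bar x;d,w)\ge0$ for all $d\in\mathcal C(\bar x)$ and all $w$.
\item There is a multiplier with $\inf_w\Lag''(\bar x;d,w)>0$ for all $d\in\mathcal C(\bar x)\setminus\{0\}$.
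\item $\bar x$ is a strict local efficient solution of order $2$.
\end{enumerate}
If a multiplier exists at such a point, then it is unique, $\mu_j>0$ for all $j$, and $\lambda_i>0$ for all $i\in I(\bar x)$. For $p=1$ the set $N$ is empty.
\end{theorem}

\begin{proof}
We shall find a null set $\mathcal E$ of triples $(v,a,u)\in\R^n\times\R^p\times\R^m$ outside which the assertions hold whenever $f(\bar x)\in a+\R\one$. This is enough. Indeed, the section $\mathcal E_{u,v}\subset\R^p$ is null for almost every $(u,v)$, and we take for $N$ the union of the lines parallel to $\one$ that lie in $\mathcal E_{u,v}$. Note that $f(\bar x)$ and $f^v(\bar x)$ lie on the same such line.

\textbf{Step 1. Statement (a) gives a multiplier.} For a closed ball $B$ with rational center and radius, let
\[
V(v,a,u):=\min\big\{\max_j(f_j^v(x)-a_j):x\in B,\ g(x)\le u\big\}.
\]
This function is finite exactly when $u\in g(B)+\R^m_+$. The boundary of that set meets each line parallel to $\one$ at most once, so it is null. The function $V$ is nonincreasing in $(a,u)$ and uniformly Lipschitz in $v$. After subtracting a linear function of $v$, it is nonincreasing in all variables. By Lemma \ref{lem:mono}, it is differentiable at almost every point where it is finite. We put the exceptional triples, for all $B$, into $\mathcal E$.

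Let $\bar x$ satisfy (a), with $f(\bar x)\in a+\R\one$. Then $\bar x$ attains $V(v,a,u)$ for some ball $B$ containing it in its interior. Put $(\mu,\lambda):=-\nabla_{a,u}V(v,a,u)\ge0$. Replacing $a$ by $a+t\one$ decreases $V$ by $t$, so $\sum_j\mu_j=1$. A small decrease of $u_i$ with $i\notin I(\bar x)$ leaves $V$ unchanged, so $\lambda_i=0$ for these $i$. Using $x\in B$ as a competitor gives
\[
V\big(v,\ a+f^v(x)-f^v(\bar x),\ u+g(x)-g(\bar x)\big)\le V(v,a,u).
\]
Hence $\Lag(x)\ge\Lag(\bar x)-o(\|x-\bar x\|)$, and $(\mu,\lambda)$ is a multiplier.

\textbf{Step 2. Nondegeneracy.} Fix a chart from Theorem \ref{thm:strat} and write $\beta=(\beta^f,\beta^g)$. For $s\in\R^k$, $\eta\in\R^l$, $\mu$ in the hyperplane $\sum_j\mu_j=1$, $\tau\in\R$ and $z\in\R^m$, put $\nu:=(\mu,z^+)$ and
\[
\Psi(s,\eta,\mu,\tau,z):=\Big(\big(\nabla\beta(s)^T\nu-\nabla\gamma(s)^T\eta,\ \eta\big),\ \ \beta^f(s)+\tau\one,\ \ \beta^g(s)+z^-\Big).
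\]
This is a locally Lipschitz map between spaces of dimension $n+p+m$. Let $\mathcal N$ be the null set where $s\in Z$, or $(s,\nu,\eta)\in W$, or some $\mu_j$ or $z_i$ vanishes. Add to $\mathcal E$ the values excluded by Lemma \ref{lem:sard}, for every chart.

Now let $(v,a,u)\notin\mathcal E$ and $v=(\xi,\eta)$. Let $(\mu,\lambda)$ be a multiplier at $\bar x\in D^*(F)$, where $a=f(\bar x)+\tau\one$. Take a chart adapted at $\bar x=\Gamma(s,0)$, and put $z:=\lambda+g(\bar x)-u$. Then $\nu=(\mu,\lambda)$ and $z^-=u-g(\bar x)$. As in Section \ref{sec:scalar}, stationarity of $\Lag$ gives $\nabla b(s)=0$, where
\[
b:=\ip\nu\beta-\ip\xi\cdot-\ip\eta\gamma.
\]
Thus $\Psi(s,\eta,\mu,\tau,z)=(v,a,u)$, and this preimage lies outside $\mathcal N$. In particular, all $\mu_j$ and all $\lambda_i$ with $i\in I(\bar x)$ are positive.

Put $Q:=\nabla^2b(s)$. The derivative of $\Psi$, with $\eta$ held fixed, is injective. This means that the system
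\begin{gather*}
Q\sigma+\sum_j\dot\mu_j\nabla\beta^f_j(s)+\sum_{i\in I(\bar x)}\dot z_i\nabla\beta^g_i(s)=0,\qquad\sum_j\dot\mu_j=0,\qquad\nabla\beta^f(s)\sigma+\dot\tau\one=0,\\
\ip{\nabla\beta_i^g(s)}\sigma=0\quad(i\in I(\bar x)),\qquad\ip{\nabla\beta_i^g(s)}\sigma=\dot z_i\quad(i\notin I(\bar x))
\end{gather*}
has only the zero solution $(\sigma,\dot\mu,\dot\tau,\dot z)$. Taking $\sigma=0$ shows that the vectors
\begin{equation}\label{eq:licq}
\nabla\beta^f_j(s)-\nabla\beta^f_p(s)\quad(j<p),\qquad\nabla\beta_i^g(s)\quad(i\in I(\bar x))
\end{equation}
are linearly independent. Since every multiplier satisfies $\nabla b(s)=0$, the multiplier is unique. Let $S\subset\R^k$ be the orthogonal complement of the vectors \eqref{eq:licq}. Any $\sigma\in S$ with $Q\sigma\in S^\perp$ can be completed to a solution of the system, so it is zero. Hence the quadratic form of $Q$ is nondegenerate on $S$.

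\textbf{Step 3. Equivalence of (b) and (c).} We have $s\notin Z$ and $(s,\nu,\eta)\notin W$. Step 3 of the proof in Section \ref{sec:scalar}, with $\ip\nu\psi$ in place of $\psi$, shows that \eqref{eq:morse} and \eqref{eq:preg} hold for $\Lag$ at $\bar x$. It also shows that $\Lag'(\bar x;d)=0$ exactly for the directions $d=d_\sigma$. That step did not use the nonsingularity of $Q$.

If $d\in\mathcal C(\bar x)$, then $\Lag'(\bar x;d)=0$, so $d=d_\sigma$ for some $\sigma$. Positivity of the multipliers turns all the inequalities defining $\mathcal C(\bar x)$ into equalities, whence $\sigma\in S$. Conversely, let $\sigma\in S$. Then $g_i'(\bar x;d_\sigma)=0$ for $i\in I(\bar x)$, and the numbers $(f^v_j)'(\bar x;d_\sigma)$ coincide. Their common value is $\Lag'(\bar x;d_\sigma)=0$. Therefore
\[
\mathcal C(\bar x)=\{d_\sigma:\sigma\in S\}.
\]
By \eqref{eq:preg}, (b) says that $Q$ is positive semidefinite on $S$, and (c) says that it is positive definite on $S$. These are equivalent by Step 2.

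\textbf{Step 4. (c) implies (d).} If (d) fails, there are feasible points $x^r\to\bar x$, with $t_r:=\|x^r-\bar x\|>0$, such that $f_j^v(x^r)-f_j^v(\bar x)\le o(t_r^2)$ for all $j$. We may assume that $(x^r-\bar x)/t_r$ converges. Since $F$ is Lipschitz, the limit is a critical direction, and hence equals $d_\sigma$ for some $\sigma\in S\setminus\{0\}$. We also have $\Lag(x^r)-\Lag(\bar x)\le o(t_r^2)$. Then \eqref{eq:preg} gives $\ip{Q\sigma}\sigma\le0$, so (c) fails.

\textbf{Step 5. (a) implies (b).} A multiplier exists by Step 1. Suppose that $\ip{Q\sigma}\sigma<0$ for some $\sigma\in S$. For $\omega\in\R^k$, put $x(t):=\Gamma(s+t\sigma+\frac12t^2\omega,0)$. By \eqref{eq:exp},
\[
f_j^v(x(t))=f_j^v(\bar x)+\tfrac12t^2\theta_j+o(t^2),\qquad g_i(x(t))=u_i+\tfrac12t^2\vartheta_i+o(t^2)\quad(i\in I(\bar x)),
\]
where $\sum_j\mu_j\theta_j+\sum_{i\in I(\bar x)}\lambda_i\vartheta_i=\ip{Q\sigma}\sigma$. The quantities $\theta_j-\theta_p$ $(j<p)$ and $\vartheta_i$ are affine functions of $\omega$ whose gradients are the independent vectors \eqref{eq:licq}. Given $\varepsilon>0$, we can thus choose $\omega$ so that all $\theta_j$ are equal and all $\vartheta_i$ equal $-\varepsilon$. For small $\varepsilon$, the common value of the $\theta_j$ is negative. Then, for small $t>0$, the point $x(t)$ is feasible and strictly improves every objective, contradicting (a).

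Since (d) implies (a), the four statements are equivalent.
\end{proof}

\begin{remark}
Let the data be $C^1$. Then every adapted chart has $k=n$, and the multipliers are the usual normalized Karush--Kuhn--Tucker multipliers. By \eqref{eq:C1}, the inequality in (c) becomes
\[
\sum_j\mu_jf_j''(\bar x;d)+\sum_i\lambda_ig_i''(\bar x;d)>0\qquad\text{for all }d\in\mathcal C(\bar x)\setminus\{0\}.
\]
By \eqref{eq:licq}, the active constraint gradients are independent, so $\mathcal C(\bar x)$ is the cone of directions used in \cite[Theorem 2.1]{TYWX}. Thus, for the points covered by Theorem \ref{thm:vp}, condition (I) of that theorem with $\mu\ne0$ is necessary and sufficient without condition (II). Note that we require finite Demyanov--Pevnyi derivatives at $\bar x$ in all directions, whereas \cite{TYWX} requires them in critical directions only.

For $p=1$, we obtain the conclusion of Spingarn and Rockafellar \cite{SR} for inequality constraints: generically, every local minimizer satisfies linear independence, strict complementarity and second-order sufficiency. Here the data need only be $C^1$ with finite Demyanov--Pevnyi derivatives. The higher smoothness needed for Sard's theorem is avoided in Step 1 by using monotonicity of the value function, an idea that goes back to Clarke \cite{Clarke}.
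\end{remark}

\begin{remark}
The set $N$ removes a negligible part of the Pareto front. Among the values of the weak efficient solutions relative to one ball $B$, none is smaller than another in every component. So these values lie on a Lipschitz graph over the hyperplane $\one^\perp$. Since $N\cap\one^\perp$ is null in that hyperplane, the local weak efficient values in $N$ have $(p-1)$-dimensional Hausdorff measure zero.
\end{remark}

\begin{example}
The set $N$ cannot be omitted for $p=2$, even for polynomials. Let
\[
f(x):=\big(x_1-x_1x_2+x_2^4,\ -x_1-x_1x_2+x_2^4\big),
\]
without constraints. At $\bar x:=(-v_2,0)$, the components of $f^v(\bar x+h)-f^v(\bar x)$ are $(\pm1-v_1-h_2)h_1+h_2^4$. For every $v$ with $|v_1|<1$, the point $\bar x$ is therefore a local weak efficient solution. Taking $h_1=0$ shows that it is not strict of order $2$.
\end{example}

Our last result leaves the constraints unperturbed. As in \cite{TYWX}, the multipliers may then depend on the direction.

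\begin{theorem}
Fix $u\in\R^m$ and $a\in\R^p$. For almost every $v$ the following holds. Let $\bar x\in D(F)$ be feasible for \eqref{VP}, with $f(\bar x)\in a+\R\one$, and let $M$ be a nonempty bounded set of multipliers at $\bar x$. Suppose that, for each $d\in\mathcal C(\bar x)$ and each $w$, some element of $M$ satisfies $\Lag''_-(\bar x;d,w)\ge0$. Then $\bar x$ is a strict local efficient solution of order $2$.
\end{theorem}

\begin{proof}
Choose $v$ so that Theorem \ref{thm:main} holds for each of the functions
\[
\phi:=\max_j(f_j-a_j)+\rho\sum_i(g_i-u_i)^+,\qquad\rho\in\mathbb N.
\]
Each is a piecewise affine function of $F$, so $D(F)\subset D(\phi)$. Take $\rho$ with $\rho\ge1+\lambda_i$ for all $(\mu,\lambda)\in M$ and all $i$. For every multiplier in $M$,
\[
\phi_v(x)-\phi_v(\bar x)\ge\Lag(x)-\Lag(\bar x)+\sum_i(g_i(x)-u_i)^+.
\]
Hence $\bar x$ is stationary for $\phi_v$. If $\phi_v'(\bar x;d)=0$, the same inequality gives $\Lag'(\bar x;d)=0$ and $g_i'(\bar x;d)\le0$ for $i\in I(\bar x)$. It follows that $\max_j(f_j^v)'(\bar x;d)=0$, so $d\in\mathcal C(\bar x)$. For each $w$, a suitable multiplier then gives $(\phi_v)''_-(\bar x;d,w)\ge\Lag''_-(\bar x;d,w)\ge0$.

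By Theorem \ref{thm:main}, $\phi_v$ grows quadratically at $\bar x$. This is the assertion, because $\phi_v(x)-\phi_v(\bar x)=\max_j(f_j^v(x)-f_j^v(\bar x))$ for feasible $x$.
\end{proof}

\end{document}
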